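# A Short Proof of Self-Concordance for Two-Stage Stochastic Convex Quadratic Programs with Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Özevin [4] proved that the log-barrier objectives of a two-stage stochastic convex quadratic program form a strongly self-concordant family. They assume finitely many scenarios, recourse matrices of full row rank, and strict primal and dual feasibility. We give a short proof of their theorem with the same assumptions and the same parameters. The required derivatives follow from the orthogonality in the second-stage optimality condition, and no sensitivity system has to be solved. We also shorten the analysis of their decomposition algorithm. With $n$ first-stage variables and $K$ scenarios of $m$ variables each, its short- and long-step versions, started near the central path, reduce the barrier parameter from $\mu^0$ to $\epsilon$ in $O(\sqrt{n+mK}\,\ln(\mu^0/\epsilon))$ and $O((n+mK)\ln(\mu^0/\epsilon))$ Newton steps when the second-stage problems are solved exactly.

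## 1. Introduction

Consider the two-stage stochastic convex quadratic program with $K$ scenarios,

$$
\min\Big\{\tfrac12x^TGx+c^Tx+\sum_{i=1}^K\rho_i(x)\ :\ Ax=b,\ x\ge0\Big\},\tag{1.1}
$$

where

$$
\rho_i(x):=\min\big\{\tfrac12y^TH_iy+d_i^Ty\ :\ W_iy=h_i-T_ix,\ y\ge0\big\}.\tag{1.2}
$$

Here $x\in\mathbb R^n$ and $y\in\mathbb R^m$. The matrices $G$ and $H_i$ are symmetric positive semidefinite, and the scenario probabilities are absorbed into $H_i$ and $d_i$.

Adding logarithmic barriers with weight $\mu$ to both stages turns the first-stage objective into a smooth function $\eta(\mu,x)$ that can be evaluated one scenario at a time. For linear programs, Zhao [9] proved that these functions form a self-concordant family in the sense of Nesterov and Nemirovskii [8]. Mehrotra and Özevin [4, Theorem 3.1] proved the quadratic case. Chen and Mehrotra [3] treated convex and multistage problems, and Necoara and Suykens [5] obtained an analogous theorem for Lagrangian dual functions.

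The proof in [4] differentiates the primal-dual optimality system in $x$ and in $\mu$ and solves the two resulting linear systems. It then makes three separate matrix estimates involving the Hessian $T_i^T\big(W_i(H_i+\mu Y_i^{-2})^{-1}W_i^T\big)^{-1}T_i$. The argument in [5] also inverts a partitioned matrix, and it uses the self-concordance of Legendre transforms.

In this paper we use only that the gradient of a second-stage barrier objective at its minimizer is orthogonal to $\ker W_i$, while most derivatives of the minimizer lie in $\ker W_i$. The three derivatives to be estimated then take the form

$$
-2\mu\sum_j a_j^3,\qquad -\sum_j a_j,\qquad \sum_j w_ja_j^2\quad\text{with } |w_j|\le\sqrt m,
$$

and the second derivative with which they are compared is at least $\mu\sum_j a_j^2$. Each estimate takes one line. The proof needs neither a matrix formula for the Hessian nor any result from the theory of self-concordant functions.

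The underlying cancellation is classical. It is the envelope theorem carried to third order, known in perturbation theory as Wigner's $2n+1$ rule (see [2, Section 3.3]). For fixed $\mu$, it is also the reason that partial minimization preserves self-concordance ([8, Proposition 5.1.5], [7, Section 5.1]), a fact whose relevance is noted in [9] and [4]. That fact does not control the dependence on $\mu$. Our contribution is to carry out the cancellation in $x$ and $\mu$ together and to obtain the constant $\sqrt m$ from a scalar identity, so that one calculation proves the whole theorem.

Section 2 sets up the barrier problems, and Section 3 proves the theorem. Section 4 recalls the algorithm of [4] and states its complexity bounds. These are proved in Section 5 with the help of two textbook facts about Newton's method.

We write $e$ for a vector of ones and $\|\cdot\|$ for the Euclidean norm. For a positive vector $y$, the vectors $\ln y$ and $y^{-1}$ are taken componentwise, and the capital letter $Y$ stands for $\operatorname{diag}(y)$. The symbol $\nabla$ refers to $x$, and a prime denotes $\partial/\partial\mu$. Once a direction $v\in\mathbb R^n$ is fixed, a dot denotes $\partial/\partial t$ along the line $x+tv$. For instance, $\dot\eta=\nabla\eta^Tv$ and $\ddot\eta=v^T\nabla^2\eta\,v$.

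## 2. Barrier Formulation and Assumptions

It is convenient to regard the first stage as a scenario with index $0$ whose constraint reads $y=x$. So put

$$
H_0=G,\quad d_0=c,\quad W_0=I,\quad T_0=-I,\quad h_0=0.
$$

For $i=0,\dots,K$ and $\mu>0$ define

$$
f_i(\mu,y):=\tfrac12y^TH_iy+d_i^Ty-\mu e^T\ln y,
$$

$$
\rho_i(\mu,x):=\min\{f_i(\mu,y)\ :\ W_iy=h_i-T_ix,\ y>0\},\tag{2.1}
$$

and let $\mathcal D_i$ be the set of $x$ for which (2.1) is feasible. In particular, $\rho_0(\mu,x)=f_0(\mu,x)$ and $\mathcal D_0=\{x:x>0\}$. The barrier recourse function and the first-stage barrier objective are

$$
\rho(\mu,x):=\sum_{i=1}^K\rho_i(\mu,x),\qquad \eta(\mu,x):=\sum_{i=0}^K\rho_i(\mu,x).
$$

The domain of $\eta(\mu,\cdot)$ is $\mathcal D:=\bigcap_{i=0}^K\mathcal D_i$. We set

$$
\mathcal F^0:=\{x\in\mathcal D:Ax=b\},\qquad N:=n+mK.
$$

The assumptions of [4] are in force throughout.

**A1.** The matrices $W_1,\dots,W_K$ have full row rank.

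**A2.** There are $\bar x>0$, $\bar\lambda$, and $\bar y_i>0$, $\bar z_i$ for $i=1,\dots,K$, such that

$$
A\bar x=b,\qquad W_i\bar y_i=h_i-T_i\bar x,\qquad W_i^T\bar z_i-H_i\bar y_i<d_i,\qquad A^T\bar\lambda+\sum_{i=1}^KT_i^T\bar z_i-G\bar x<c.
$$

The first lemma records the routine facts about existence, smoothness and boundary behavior.

**Lemma 2.1** *Each $\mathcal D_i$ is nonempty, open and convex. For $\mu>0$ and $x\in\mathcal D_i$, problem (2.1) has a unique solution $y_i(\mu,x)$, which is $C^\infty$ in $(\mu,x)$. The function $\rho_i(\mu,\cdot)$ is bounded below on bounded subsets of $\mathcal D_i$, and it tends to $+\infty$ along every sequence converging to a boundary point of $\mathcal D_i$.*

**Proof.** The case $i=0$ is clear, so let $i\ge1$ and drop the index from the data. By A1, $W$ maps the open orthant onto an open convex set. The set $\mathcal D_i$ is an affine preimage of that set, and it contains $\bar x$.

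Put $\bar s:=d+H\bar y-W^T\bar z>0$. Since $\frac12y^THy\ge\bar y^THy-\frac12\bar y^TH\bar y$, every feasible $y$ satisfies

$$
f(\mu,y)\ \ge\ \bar z^T(h-Tx)-\tfrac12\bar y^TH\bar y+\sum_j(\bar s_jy_j-\mu\ln y_j).
$$

Each summand is bounded below and tends to $+\infty$ as $y_j\to0$ or $y_j\to\infty$. So, as $x$ ranges over a bounded set, the objective is bounded below, and the feasible $y$ with objective at most a given constant stay in a compact subset of the open orthant. A minimizer therefore exists, and it is unique by strict convexity.

Similarly, if $x^k\to x$ and $\rho_i(\mu,x^k)$ is bounded above along a subsequence, the minimizers have a limit point $y>0$ with $Wy=h-Tx$. Then $x\in\mathcal D_i$, so $x$ is not a boundary point.

Finally, write $y=W^+(h-Tx)+Z\zeta$, where $W^+$ is a right inverse of $W$ and the columns of $Z$ form a basis of $\ker W$. The Hessian of $f$ in $\zeta$ is positive definite, so the implicit function theorem shows that the minimizer is smooth. ∎

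## 3. Self-Concordance of the Family $\{\eta(\mu,\cdot):\mu>0\}$

### 3.1 Computation of the Derivatives

Fix $i\in\{0,\dots,K\}$, $x\in\mathcal D_i$ and $v\in\mathbb R^n$. For $\mu>0$ and small $t$, let $y:=y_i(\mu,x+tv)$ and

$$
a:=Y^{-1}\dot y,\qquad w:=e-2\mu Y^{-1}y'.
$$

**Lemma 3.1** *We have $|w_j|\le\sqrt m$ for all $j$, and*

$$
\ddot\rho_i\ge\mu\|a\|^2,\qquad
\dddot\rho_i=-2\mu\sum_ja_j^3,\qquad
\dot\rho_i'=-\sum_ja_j,\qquad
\ddot\rho_i'=\sum_jw_ja_j^2.\tag{3.1}
$$

**Proof.** Let $L:=\ker W_i$, and let

$$
g:=H_iy+d_i-\mu y^{-1},\qquad M:=H_i+\mu Y^{-2}
$$

be the gradient and Hessian of $f_i(\mu,\cdot)$ at $y$. Optimality says that $g\in L^\perp$ for all $(\mu,t)$. The constraint says that $W_iy$ is affine in $t$ and independent of $\mu$. Differentiating these two statements gives

$$
g,\quad \dot g=M\dot y,\quad g'=My'-y^{-1}\ \in L^\perp,
\qquad\qquad y',\ \ddot y,\ \dot y'\ \in L.\tag{3.2}
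$$

By the chain rule and (3.2),

$$
\rho_i'=-e^T\ln y,\qquad \dot\rho_i=g^T\dot y,\qquad \ddot\rho_i=\dot y^TM\dot y.\tag{3.3}
$$

Hence $\dot\rho_i'=-e^Ta$ and $\ddot\rho_i\ge\mu\|a\|^2$.

Now differentiate $\dot y^TM\dot y$ in $t$ or in $\mu$. The terms $2\ddot y^TM\dot y$ and $2(\dot y')^TM\dot y$ vanish by (3.2), so only the diagonal terms $\mu/y_j^2$ of $M$ contribute. Their derivatives are $-2\mu a_j/y_j^2$ and $w_j/y_j^2$, respectively. This gives the formulas for $\dddot\rho_i$ and $\ddot\rho_i'$.

It remains to bound $w$. For $i=0$ we have $y'=0$ and $w=e$. For $i\ge1$, expanding the square and using $(y')^Tg'=0$ gives

$$
\|w\|^2=m+4\mu\,(y')^T\big(\mu Y^{-2}y'-y^{-1}\big)=m-4\mu\,(y')^TH_iy'\le m.\qquad ∎
$$

The relations (3.1) are additive. They hold for any sum of the functions $\rho_i$ once the corresponding vectors $a$ and $w$ are concatenated, and concatenation preserves the bound $|w_j|\le\sqrt m$.

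### 3.2 The Recourse Function for Fixed $\mu$

**Definition 3.1** ([8]) A convex $C^3$ function $\psi$ on a nonempty open convex set is *strongly $\alpha$-self-concordant* if $|\dddot\psi|\le2\alpha^{-1/2}\ddot\psi^{3/2}$ at every point and in every direction, and $\psi\to+\infty$ along every sequence converging to a boundary point.

**Corollary 3.1** *Under A1 and A2, for every $\mu>0$, the functions $\rho_i(\mu,\cdot)$, $\rho(\mu,\cdot)$ and $\eta(\mu,\cdot)$ are strongly $\mu$-self-concordant on their domains.*

**Proof.** Let $\psi$ be any of them. By (3.1), $\ddot\psi\ge0$, so $\psi$ is convex, and

$$
|\dddot\psi|\le2\mu\|a\|^3\le2\mu^{-1/2}\ddot\psi^{3/2}.
$$

A boundary point of the domain of $\psi$ is a boundary point of the domain of one of its summands. By Lemma 2.1, that summand tends to $+\infty$ there while the others stay bounded below. ∎

### 3.3 Parameters of the Family

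We use the definition of [8] in the form given in [4, Definition 3.2]. We write it with the signs appropriate to convex functions, which are the signs used in Lemmas 3.2 and 3.3 of [4].

**Definition 3.2** The family $\{\eta(\mu,\cdot):\mu>0\}$ is *strongly self-concordant on $\mathcal D$* with parameters $\alpha,\gamma,\nu,\xi,\sigma$, all functions of $\mu$, if the following conditions hold.

1. $\eta$ is convex in $x$, and $\eta$ and its first three $x$-derivatives are continuous in $(\mu,x)$.
2. $\nabla\eta$ and $\nabla^2\eta$ have continuous $\mu$-derivatives.
3. Each $\eta(\mu,\cdot)$ is strongly $\alpha(\mu)$-self-concordant on $\mathcal D$.
4. The parameters are positive and continuous, and $\alpha,\gamma,\nu$ are $C^1$.
5. $|\dot\eta'-(\ln\nu)'\,\dot\eta|\le\xi\,\alpha^{1/2}\,\ddot\eta^{1/2}$ for all $\mu>0$, $x\in\mathcal D$ and $v\in\mathbb R^n$.
6. $|\ddot\eta'-(\ln\gamma)'\,\ddot\eta|\le2\sigma\,\ddot\eta$ for all $\mu>0$, $x\in\mathcal D$ and $v\in\mathbb R^n$.

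**Theorem 3.1** (Mehrotra and Özevin [4]) *Under A1 and A2, the family $\{\eta(\mu,\cdot):\mu>0\}$ is strongly self-concordant on $\mathcal D$ with*

$$
\alpha(\mu)=\mu,\qquad\gamma(\mu)=\nu(\mu)=1,\qquad\xi(\mu)=\frac{\sqrt{n+mK}}{\mu},\qquad\sigma(\mu)=\frac{\sqrt m}{2\mu}.
$$

**Proof.** Conditions 1–3 follow from Lemma 2.1 and Corollary 3.1, and condition 4 is clear. For $\eta$, the concatenated vector $a$ has $N$ entries. Thus (3.1) gives

$$
|\dot\eta'|\le\sqrt N\,\|a\|\le\sqrt{\frac N\mu}\;\ddot\eta^{1/2},
\qquad\qquad
|\ddot\eta'|\le\sqrt m\,\|a\|^2\le\frac{\sqrt m}{\mu}\,\ddot\eta.\tag{3.4}
$$

These are conditions 5 and 6. ∎

## 4. The Decomposition Algorithm

By (3.1), $\ddot\eta\ge\mu\|X^{-1}v\|^2$, so $\nabla^2\eta$ is positive definite. The Newton direction $\Delta x$ at $x\in\mathcal F^0$ minimizes $\nabla\eta^Tv+\frac12v^T\nabla^2\eta\,v$ over $v\in\ker A$. Proximity to the central path is measured by

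$$
\delta(\mu,x):=\big(\mu^{-1}\Delta x^T\nabla^2\eta\,\Delta x\big)^{1/2}.
$$

For $v\in\ker A$ we have $\nabla\eta^Tv=-\Delta x^T\nabla^2\eta\,v$. By the Cauchy–Schwarz inequality, $\delta(\mu,x)$ is therefore the least $\delta\ge0$ such that

$$
|\dot\eta|\le\delta\,(\mu\ddot\eta)^{1/2}\qquad\text{for all }v\in\ker A.\tag{4.1}
$$

### 4.1 Algorithm

The algorithm of [4] starts from $x=x^0\in\mathcal F^0$ and $\mu=\mu^0>\epsilon>0$.

**Step 1.** Solve the problems (2.1) exactly, and compute $\Delta x$ and $\delta=\delta(\mu,x)$. If $\delta>\beta$, replace $x$ by $x+\theta\Delta x$ and repeat Step 1.

**Step 2.** Stop if $\mu\le\epsilon$. Otherwise replace $\mu$ by $\tau\mu$ and return to Step 1.

The short- and long-step versions differ in the choice of $\beta$, $\theta$ and $\tau$.

**Theorem 4.1** (short step) *Assume A1 and A2. Let $\beta=(2-\sqrt3)/2$, $\theta=1$ and $\tau=1-\kappa/\sqrt N$ with $0<\kappa\le0.1$, and suppose that $\delta(\mu^0,x^0)\le\beta$. Then the iterates stay in $\mathcal F^0$, and at most one Newton step follows each reduction of $\mu$. The algorithm stops after at most $\lceil\kappa^{-1}\sqrt N\ln(\mu^0/\epsilon)\rceil$ reductions.*

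**Theorem 4.2** (long step) *Assume A1 and A2. Let $\beta=1/6$, $\theta=1/(1+\delta)$ and $\tau\in(0,1)$, and suppose that $\delta(\mu^0,x^0)\le\beta$. Then the iterates stay in $\mathcal F^0$, and at most $160N/\tau$ Newton steps follow each reduction of $\mu$. The algorithm stops after $\lceil\ln(\mu^0/\epsilon)/\ln(1/\tau)\rceil$ reductions.*

**Remark.** In the manuscript version of [4], the corresponding statements have $n+m$ in place of $N=n+mK$, although the proofs there give $N$. The dependence on $K$ cannot be dropped. Take $n=m=1$, $c=W_i=1$ and $T_i=-1$, with all other data in (1.1) and (1.2) zero. Then A2 holds with $\bar z_i=-1/(2K)$, and

$$
\eta=x-N\mu\ln x,\qquad \delta=\sqrt N\,\Big|\frac{x}{N\mu}-1\Big|=\sqrt N\,\frac{|\Delta x|}{x}.
$$

Both versions take steps with $\theta\delta<1$, and such a step multiplies $x$ by at least $1-N^{-1/2}$. Termination requires $x\le2N\epsilon$. From $x^0=N\mu^0$, at least $(\sqrt N-1)\ln\big(\mu^0/(2\epsilon)\big)$ steps are therefore needed.

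## 5. Convergence Analysis

We use the following standard description of one Newton step.

**Proposition 5.1** ([6, Theorems 4.1.12 and 4.1.14]) *Let $\psi$ be strongly $1$-self-concordant with positive definite Hessian. Let $\Delta x$ be its Newton direction at $x$, and let $\delta=(\Delta x^T\nabla^2\psi(x)\Delta x)^{1/2}$ be the Newton decrement.*

*(i) If $\delta<1$, then $x+\Delta x$ lies in the domain, and the decrement there is at most $(\delta/(1-\delta))^2$.*

*(ii) The point $x+\Delta x/(1+\delta)$ lies in the domain, and the value of $\psi$ there is at most $\psi(x)-\delta+\ln(1+\delta)$.*

By Corollary 3.1, this applies to $\psi=\eta(\mu,\cdot)/\mu$ on $\mathcal F^0$, viewed as an open subset of $\{x:Ax=b\}$. Its decrement is $\delta(\mu,x)$.

### 5.1 The Short-Step Bound

The next lemma replaces the general result [8, Theorem 3.1.1] by a direct calculation of the same kind.

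**Lemma 5.1** *For $x\in\mathcal F^0$, $\mu>0$ and $\tau\in(0,1)$,*

$$
1+\delta(\tau\mu,x)\le\tau^{-\sqrt N}\big(1+\delta(\mu,x)\big).
$$

**Proof.** If $\ker A=\{0\}$, both decrements are zero. Otherwise fix $v\in\ker A\setminus\{0\}$ and put $r(\mu):=\dot\eta/(\mu\ddot\eta)^{1/2}$. By (3.4),

$$
|r'|=\left|\frac{\dot\eta'}{(\mu\ddot\eta)^{1/2}}-\frac r2\Big(\frac1\mu+\frac{\ddot\eta'}{\ddot\eta}\Big)\right|
\le\frac{\sqrt N}{\mu}+\frac{1+\sqrt m}{2\mu}|r|
\le\frac{\sqrt N}{\mu}(1+|r|).
$$

So $\ln(1+|r|)$ is $\sqrt N$-Lipschitz as a function of $\ln\mu$. By (4.1), its supremum over $v$ is $\ln(1+\delta(\mu,x))$, which is therefore also $\sqrt N$-Lipschitz in $\ln\mu$. ∎

**Proof of Theorem 4.1.** Bernoulli's inequality gives $\tau^{\sqrt N}\ge1-\kappa\ge0.9$. If $\delta(\mu,x)\le\beta$, Lemma 5.1 yields

$$
\delta(\tau\mu,x)\le(1+\beta)/0.9-1<0.26.
$$

By Proposition 5.1(i), a full Newton step is feasible and brings the decrement below $(0.26/0.74)^2<\beta$. The bound on the number of reductions follows from $\ln(1/\tau)\ge\kappa/\sqrt N$. ∎

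### 5.2 The Long-Step Bound

We need to bound the optimality gap just after $\mu$ is reduced. In [4] this is done by differentiating the gap twice in $\mu$ and comparing two measures of proximity. We compare objective values directly, in the spirit of the usual analysis of the barrier method [1, Section 11.5].

**Lemma 5.2** *Let $x\in\mathcal F^0$, $\delta(\mu,x)\le1/6$ and $\tau\in(0,1)$. Then*

$$
\eta(\tau\mu,x)-\eta(\tau\mu,\tilde x)\le2N\mu\qquad\text{for every }\tilde x\in\mathcal F^0.
$$

**Proof.** Concatenate the minimizers $y_i(\mu,x)$, $i=0,\dots,K$, into $u\in\mathbb R^N$, and the minimizers $y_i(\tau\mu,\tilde x)$ into $u+k$. Let $f$ be the sum of the $f_i$, each acting on its own block, and let $H:=\operatorname{diag}(H_0,\dots,H_K)$. Write $g$ and $M=H+\mu U^{-2}$ for the gradient and Hessian of $f(\mu,\cdot)$ at $u$.

Take $v:=\tilde x-x\in\ker A$. The $i$th block of $k-\dot u$ lies in $\ker W_i$, so (3.2) and (3.3) give

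$$
g^Tk=\dot\eta,\qquad k^TMk=\ddot\eta+(k-\dot u)^TM(k-\dot u)\ge\ddot\eta.
$$

Put $p:=U^{-1}k>-e$ and $s:=(k^THk/\mu)^{1/2}$, so that $k^TMk=\mu(s^2+\|p\|^2)$. By (4.1),

$$
g^Tk\ge-\frac\mu6\big(s^2+\|p\|^2\big)^{1/2}\ge-\frac\mu6\Big(s+\sum_j|p_j|\Big).
$$

We have $\eta(\tau\mu,x)\le f(\tau\mu,u)$ and $\eta(\tau\mu,\tilde x)=f(\tau\mu,u+k)$. The part of $f$ without the logarithms has gradient $g+\mu u^{-1}$ at $u$. Hence

$$
\begin{aligned}
\frac{\eta(\tau\mu,\tilde x)-\eta(\tau\mu,x)}{\mu}
&\ge\frac{g^Tk}{\mu}+e^Tp+\frac{s^2}{2}-\tau\sum_j\ln(1+p_j)\\
&\ge\Big(\frac{s^2}{2}-\frac s6\Big)+\sum_j\Big(p_j-\frac{|p_j|}{6}-\tau\ln(1+p_j)\Big).
\end{aligned}
$$

The first bracket is at least $-1/72$. Since $p_j>-1$, we have $|p_j|\le2+p_j$ and $\tau\ln(1+p_j)\le(1+p_j)/2$. Each summand is therefore at least $p_j/3-5/6\ge-7/6$, and the total is at least $-2N$. ∎

**Proof of Theorem 4.2.** After $\mu$ is replaced by $\tau\mu$, Newton steps are taken only while $\delta>1/6$. By Proposition 5.1(ii), each is feasible and lowers $\eta(\tau\mu,\cdot)$ by at least

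$$
\tau\mu\big(\tfrac16-\ln\tfrac76\big)>\tau\mu/80.
$$

By Lemma 5.2 the total decrease is at most $2N\mu$, so there are at most $160N/\tau$ such steps. The number of reductions is the least $j$ with $\tau^j\mu^0\le\epsilon$. ∎

## 6. Concluding Remarks

All three differential inequalities in Theorem 3.1 come from the orthogonality relations (3.2). The matrices $H_i$ enter the estimates twice, through the term $\dot y^TH_i\dot y$ in $\ddot\rho_i$ and the term $-4\mu(y')^TH_iy'$ in $\|w\|^2$. Both have the favorable sign and are discarded. This explains why the parameters of the family do not depend on the quadratic data.

As in [4], the complexity bounds count first-stage Newton steps, assume a starting point near the central path, and require exact second-stage solutions. Inexact solutions are not treated here.

## References

[1] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

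[2] E. Cancès and N. Mourad, A mathematical perspective on density functional perturbation theory, arXiv:1405.1348, 2014.

[3] M. Chen and S. Mehrotra, Self-concordant tree and decomposition based interior point methods for stochastic convex optimization problem, Technical Report 2007-04, Department of Industrial Engineering and Management Sciences, Northwestern University, 2007.

[4] S. Mehrotra and M. G. Özevin, Decomposition based interior point methods for two-stage stochastic convex quadratic programs with recourse, *Operations Research* 57 (2009), 964–974. Statement numbers refer to the manuscript version.

[5] I. Necoara and J. A. K. Suykens, An interior-point Lagrangian decomposition method for separable convex optimization, *Journal of Optimization Theory and Applications* 143 (2009), 567–588; arXiv:1302.3136.

[6] Yu. Nesterov, *Introductory Lectures on Convex Optimization: A Basic Course*, Kluwer, 2004.

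[7] Yu. Nesterov, *Lectures on Convex Optimization*, second edition, Springer, 2018.

[8] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[9] G. Zhao, A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs, *Mathematical Programming* 90 (2001), 507–536.
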